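# Density and hazard estimation in censored regression models with rounded responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of a scalar covariate $X$. The functions $m$, $\sigma$ and the error distribution function are unknown and have $\beta+1\ge3$ bounded derivatives, and the error density is positive. The response is right censored and is recorded only on a grid of spacing $d$. We ask whether its conditional density and hazard can still be estimated. We assume that a common range of errors is under follow-up at all covariate values, and that the curve $x\mapsto(m(x),\sigma(x))$ has nonzero curvature somewhere in a region of light censoring.

For every sufficiently small fixed $d$, both functions are then identified between the grid points, and in the part of the right tail covered by the lightly censored region. We prove the pointwise minimax lower bound $n^{-\beta/(2\beta+1)}+(d^2/n)^{\beta/(2\beta+3)}$. It is attained if $d\le n^{-\alpha}$ for some $\alpha>1/(4\beta+4)$. For any $\eta>0$, it is attained within a factor $n^\eta$ for all $d\le d_0(\eta)$. If $\sigma$ is constant, identification fails and no estimator has error of smaller order than $d^\beta$.

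KEY WORDS: Grouped data; Hazard rate; Heteroscedastic regression; Identification; Minimax rate; Right censoring.

## 1 Introduction

Consider a response $Y$, which may be right censored, and a real covariate $X$ such that

$$Y=m(X)+\sigma(X)\varepsilon. \tag{1.1}$$

The error $\varepsilon$ is independent of $X$, and its distribution function $F_e$ is unknown, as are $m$ and $\sigma$. Van Keilegom and Akritas (1999) showed that (1.1) carries information on the right tail from lightly censored covariate values to heavily censored ones. Van Keilegom and Veraverbeke (2000) used this to estimate the conditional density $f(y|x)$ and hazard $\lambda(y|x)$ at the one-dimensional rate $n^{-2/5}$.

Their estimators smooth exact failure times. If failures are detected only at visits $0,d,2d,\dots$, then the gaps between the visits are unobserved too. Does the model fill these gaps as it fills the tail, and at what cost?

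The data now determine only the curves $x\mapsto F(jd|x)$. If $m$ and $\sigma$ were known, these curves would trace out $F_e$. As they are unknown, a change in $F_e$ might be offset by a change in $(m,\sigma)$, and for constant $\sigma$ this does happen. Our first finding is that, for small fixed $d$, it cannot happen if the path of $(m,\sigma)$ is curved in the lightly censored region. Thus heteroscedasticity can identify a hazard that is unidentified in the homoscedastic submodel.

The second finding is the cost. Suppose that $F_e$, $m$ and $\sigma$ have $\beta+1\ge3$ derivatives and that the curvature, positivity and follow-up conditions of Section 2 hold. The pointwise minimax rate is then

$$n^{-\beta/(2\beta+1)}+(d^2/n)^{\beta/(2\beta+3)}. \tag{1.2}$$

This is exact for $d\le n^{-\alpha}$ with $\alpha>1/(4\beta+4)$, and holds within a factor $n^\eta$ for all $d\le d_0(\eta)$. For $\beta=2$, (1.2) runs from $n^{-2/5}$, when $d\le n^{-1/5}$, to $n^{-2/7}$, when $d$ is fixed. At $d=n^{-1/10}$ it is $n^{-12/35}$, whereas $n^{-1/5}$ cannot be improved for constant $\sigma$.

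Density estimation from rounded data without covariates was studied by Hall (1982) and Meister (2007). There the spacing must tend to zero. For current status data with continuously distributed inspection times, Groeneboom, Jongbloed and Witte (2010) obtained the rate $n^{-2/7}$ for the density and hazard. Tang, Banerjee and Kosorok (2012) treated the distribution function for inspections on a shrinking grid. Ordered response models with unknown error law are usually estimated through a linear index (Klein and Sherman, 2002). The periodic indeterminacy that arises in location models without such an index goes back to Levine (1970); see Ridder (1990) for grouped durations. Our identification problem leads to a functional equation restricted to a curve, a subject with its own literature (e.g. Sablik, 1990). The idea that several box widths regularize a boxcar deconvolution appears in De Canditiis and Pensky (2006), where the widths are known. We have not found the identification result or the rate (1.2) in the published literature.

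Section 2 gives the assumptions and the estimators, and Section 3 the results. These are proved in Section 4 from four propositions, which are established in the Appendix.

## 2 Definitions and assumptions

Let $X\in[0,1]$ and $y_j=jd$ for $j\ge0$. Let $Y_d$ be the first $y_j$ with $y_j\ge Y$. The censoring time $C$ takes values in $\{y_0,y_1,\dots\}\cup\{\infty\}$ and is independent of $Y$ given $X$. We observe $n$ independent copies of $(X,Z,\Delta)$, where $Z=\min(Y_d,C)$ and $\Delta=I(Y_d\le C)$.

Write $\theta=(F_e,m,\sigma)$, $a=-m/\sigma$, $b=1/\sigma$ and

$$u(x,y)=a(x)+yb(x),\qquad u_j(x)=u(x,y_j),\qquad v(x,t)=m'(x)+t\sigma'(x).$$

Then $F(y|x)=F_e(u(x,y))$ and $\partial_xu=-b\,v(x,u)$. No normalization of $\varepsilon$ is needed.

Fix an integer $\beta\ge2$ and put $\gamma=\beta+1$. Let $\|g\|_\gamma$ be the largest supremum norm of $g,g',\dots,g^{(\gamma)}$. Fix positive constants $M,T,\kappa$, times $\tau_0\le\tau_1$, and nondegenerate compact intervals $R\subset[0,1]$ and $J_0\subset J$. The interval $R$ is the region of light censoring: we put $\tau(x)=\tau_1$ on $R$ and $\tau(x)=\tau_0$ elsewhere. The point of estimation is $(x^*,y^*)$.

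(A1)(i) $F_e,m,\sigma$ are $\gamma$ times continuously differentiable with $\|\cdot\|_\gamma\le M$, and $\sigma\ge1/M$.
(ii) $|u|\le T$ on $[0,1]\times[0,\tau_1]$, and $f_e=F_e'\ge\kappa$ on $[-T-1,T+1]$.

(A2)(i) $\kappa\le m(x)+\sigma(x)t\le\tau_0-\kappa$ for $x\in[0,1]$ and $t\in J_0$.
(ii) $\kappa\le m(x)+\sigma(x)t\le\tau_1-\kappa$ for $x\in R$ and $t\in J$.

(A3) $\max_{x\in R}|m'(x)\sigma''(x)-m''(x)\sigma'(x)|\ge\kappa$.

(A4) The distance from $t^*=u(x^*,y^*)$ to the complement of $J$ is at least $\kappa$.

(A5) $X$ has a density with $\kappa\le f_X\le M$, and $P(C\ge\tau(x)|X=x)\ge\kappa$.

Let $\Theta$ be the set of $\theta$ satisfying (A1)–(A4), and let $\Omega_\theta=\{(x,y):u(x,y)\in J\}$. The time $y^*$ may exceed $\tau(x^*)$. Neither $f_X$ nor the censoring distribution has to be smooth.

The estimators are built in three steps. They involve a constant $d_0\ge d$, supplied by Theorem 3.2.

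*Life table.* Divide $R$ and the components of its complement into bins of length of order $n^{-1/2}$. Among the subjects in the bin of $x$ with $Z\ge y_j$, let $\tilde q_j(x)$ be the fraction with $Z=y_j$ and $\Delta=1$, where $0/0=0$. Put

$$\tilde F(y_j|x)=1-\prod_{i\le j}(1-\tilde q_i(x)).$$

This is the estimator of Beran (1981) with histogram weights. Compute it from the two halves of the sample, obtaining $\tilde F_1$ and $\tilde F_2$.

*Pilot.* Let $d'$ be the largest multiple of $d$ not exceeding $d_0$, and let $I_y=\{x:y\le\tau(x)\}$. Define

$$\operatorname{dist}(F,G)=\max_{y\in d'\mathbb Z\cap[0,\tau_1]}\|F(y|\cdot)-G(y|\cdot)\|_{L^2(I_y)}.$$

Let $\Pi$ be the orthogonal projection in $L^2(I_y)$ onto piecewise polynomials of degree $\beta$ on $\lceil n^{1/(2\gamma+1)}\rceil$ equal pieces. Let $\bar\theta$ minimize $\operatorname{dist}(F_\theta,\Pi\tilde F_1)$, to within $1/n$, over a countable subset of $\Theta$ that is dense for uniform convergence. Quantities belonging to $\bar\theta$ carry a bar.

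*Correction.* Let $D=\{(x,j):0\le y_j\le\tau(x)\}$ and $D_\theta=\{(x,j)\in D:u_j(x)\in J\}$. Let $\mathcal H$ and $\mathcal H_\theta$ be the Hilbert spaces of arrays $g=(g_j(x))$ on these two sets, with

$$\|g\|^2=\int_0^1\Big\{d\sum_jg_j^2+d^{-1}\sum_j(g_{j+1}-g_j)^2\Big\}dx.$$

Only terms whose indices lie in the set are included. Functions of $(x,y)$ are regarded as arrays by evaluation at the $y_j$. For $w=(\varphi,A,B)\in C^\gamma(J)\times C^\gamma[0,1]\times C^\gamma[0,1]$, let $\|w\|_\gamma$ be the largest of the three norms, and define on $\Omega_\theta$

$$r(x,y)=\varphi(u(x,y))-A(x)-yB(x),\qquad L_\theta w=f_e(u)\,r. \tag{2.1}$$

For $k=0,1$, let $g^{[k]}\in\mathcal H_{\bar\theta}$ minimize, to within $1/n$,

$$n^{-1/2}\|g\|+\sup_{\|w\|_\gamma\le1}\big|\partial_y^kL_{\bar\theta}w(x^*,y^*)-\langle g,L_{\bar\theta}w\rangle\big|. \tag{2.2}$$

The estimators at $(x^*,y^*)$ are

$$\hat F=\bar F(y^*|x^*)+\langle g^{[0]},\tilde F_2-\bar F\rangle,\qquad \hat f=\bar f(y^*|x^*)+\langle g^{[1]},\tilde F_2-\bar F\rangle,$$

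and $\hat\lambda=\hat f/\max(1-\hat F,\kappa)$. Criterion (2.2) comes from the minimax linear estimation of Donoho (1994). Hirshberg and Wager (2021) also use such weights to correct a pilot estimator.

## 3 Main results

All thresholds for $d$ in the first two theorems are independent of $n$.

**Theorem 3.1** *There is a $d_0>0$, depending only on the quantities fixed in Section 2, with the following property. Let $d\le d_0$ and assume (A1)–(A3) and (A5). Any other triple that satisfies (A1) and yields the same law of $(X,Z,\Delta)$ as $\theta$ has the same conditional distribution, density and hazard on $\Omega_\theta$.*

Now put

$$h=\max\{n^{-1/(2\beta+1)},(d^2/n)^{1/(2\beta+3)}\},$$

so that (1.2) is of order $h^\beta$. If $h\ge d$, then $nh^{2\beta+1}=1$. If $h<d$, then $nh^{2\beta+3}=d^2$.

**Theorem 3.2** *For every $\eta>0$ there is a $d_0>0$ such that*

$$|\hat f-f(y^*|x^*)|+|\hat\lambda-\lambda(y^*|x^*)|=O_P(\rho_n),\qquad \rho_n=h^\beta\{1+n^\eta\min(1,dh^{-1/2})\},$$

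*uniformly over $d\le d_0$, $\theta\in\Theta$ and the laws of $(X,C)$ satisfying (A5).*

The lower bound holds even if $m$ and $\sigma$ are known and there is no censoring.

**Theorem 3.3** *Let $\theta_0$ satisfy (A1)–(A4) with strict inequalities, let $v(x,t^*)\ne0$ for all $x\in[0,1]$, and let $f_X\le M$. There is a $c>0$ such that, for all large $n$, all small $d$ and every estimator $\check f$,*

$$\sup_\theta P_\theta\big(|\check f-f(y^*|x^*)|\ge ch^\beta\big)\ge1/4.$$

*The supremum is over those $\theta\in\Theta$ with the same $m$ and $\sigma$ as $\theta_0$. The same holds for the hazard.*

With suitable constants, an example of such a $\theta_0$ is given by $m(x)=1+x$, $\sigma(x)=1+x^2/2$, normal errors and $J\subset[0,\infty)$.

Since $d^2/h\le(nd^{4\beta+4})^{1/(2\beta+3)}$, the two bounds agree if $d\le n^{-\alpha}$ with $\alpha>1/(4\beta+4)$ and $\eta$ is chosen small. For $d=n^{-\alpha}$ with any $\alpha>0$, they determine the minimax exponent:

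$$\min\Big\{\frac{\beta}{2\beta+1},\ \frac{\beta(1+2\alpha)}{2\beta+3}\Big\}.$$

Neither Theorem 3.1 nor Theorem 3.2 survives the removal of (A3).

**Theorem 3.4** *Let $\theta_0$ have constant $\sigma$ and satisfy (A1), (A2) and (A4) with strict inequalities. There is a $c>0$ such that, for every small $d$, some $\theta_1$ with the same $\sigma$ satisfies (A1), (A2) and (A4) and yields the same law of $(X,Z,\Delta)$, while its density and hazard at $(x^*,y^*)$ both differ from those of $\theta_0$ by at least $cd^\beta$.*

We do not know whether the factor $n^\eta$ can be removed for coarse grids, and our proof gives no numerical value for $d_0$. The estimators use the constants of the class. Pure scale models, in which $m$ is an affine function of a nonconstant $\sigma$, are not covered.

## 4 Proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, $d$ or $\theta$. In the lower bounds they may depend on $\theta_0$. We decrease $d_0$ whenever necessary.

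**Proof of Theorem 3.1.** Put $S_j(x)=1-F(y_j|x)$ and $S_{-1}=1$. For $(x,j)\in D$, the event $Z\ge y_j$ has positive conditional probability, and

$$q_j(x):=P(Z=y_j,\Delta=1\mid Z\ge y_j,X=x)=1-S_j(x)/S_{j-1}(x). \tag{4.1}$$

Hence the law of the data determines $F(y_j|x)$ on $D$. Apply Proposition A.2 with $s=1/4$ and $\delta=0$, with $\theta$ in the role of $\bar\theta$. ∎

**Proof of Theorem 3.2.** Choose $s>0$ smaller than each of $\eta$, $1/50$ and $1/\{\gamma(2\gamma-1)\}$. Since $\gamma\ge3$,

$$\frac{(1-s)\gamma}{2\gamma+1}>\frac{\beta}{2\beta+1},\qquad \frac{25}{21}\cdot\frac{(1-s)\gamma}{2\gamma+1}>\frac12. \tag{4.2}$$

By (A.1) and Proposition A.4, each coefficient of $\Pi(\tilde F_1-F)(y|\cdot)$ in an orthonormal basis has second moment $O(1/n)$. There are $O(n^{1/(2\gamma+1)})$ coefficients, and $\Pi F-F=O(n^{-\gamma/(2\gamma+1)})$ in $L^2$. As $d'\ge d_0/2$, the distance involves a bounded number of times $y$. Therefore

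$$\operatorname{dist}(\bar F,F)=O_P(n^{-\gamma/(2\gamma+1)}).$$

Proposition A.2 and (4.2) now give, with probability tending to one,

$$\bar F-F=L_{\bar\theta}w+Q,\qquad \|w\|_\gamma\lesssim1,$$

where $\|Q\|=o_P(n^{-1/2})$ and $\sup(|Q|+|\partial_yQ|)=o_P(h^\beta)$.

Write $L=L_{\bar\theta}$ and $\Psi_kw=\partial_y^kLw(x^*,y^*)$. Give pairs $(z,w)$, with $z\in\mathcal H_{\bar\theta}$, the norm $n^{1/2}\|z\|+\|w\|_\gamma$. By Proposition A.3, the functional $(Lw,w)\mapsto\Psi_kw$ has norm $O(\rho_n)$ on the graph of $L$. A Hahn–Banach extension yields a $g$ with

$$\|g\|\lesssim n^{1/2}\rho_n,\qquad |\Psi_kw-\langle g,Lw\rangle|\lesssim\rho_n\|w\|_\gamma\quad\text{for all }w.$$

By (2.2), $g^{[k]}$ satisfies the same bounds. The error of $\hat F$ (for $k=0$) or $\hat f$ (for $k=1$) equals

$$\{\Psi_kw-\langle g^{[k]},Lw\rangle\}+\partial_y^kQ(x^*,y^*)-\langle g^{[k]},Q\rangle+\langle g^{[k]},\tilde F_2-F\rangle.$$

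The first three terms are $O_P(\rho_n)$. So is the last, by Proposition A.4 applied conditionally on the first half of the sample. The bound for $\hat\lambda$ follows because $1-F(y^*|x^*)\ge\kappa$. ∎

**Proof of Theorem 3.3.** Take $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=0$ and $\psi'(0)=1$. Replace $F_e$ by $F_e+G$, where

$$G(t)=c_1h^\gamma\psi((t-t^*)/h).$$

For small $c_1$ the new triple belongs to $\Theta$. Both the density and the hazard at $(x^*,y^*)$ change by an amount of order $c_1h^\beta$.

It suffices to compare the two laws of $(X,Y_d)$, since the data are generated from this pair by the same mechanism under both hypotheses. Their $\chi^2$ divergence is at most that for $(X,Y)$, which is $\int G'^2/f_e\lesssim c_1^2h^{2\beta+1}$. If $h\ge d$, this is $O(c_1^2/n)$.

Let $h<d$. Every cell whose conditional probability is changed has probability $\gtrsim d$. The divergence is therefore at most a constant times

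$$d^{-1}\sum_jE\,G(u_j(X))^2\lesssim c_1^2d^{-1}h^{2\gamma}\sum_jP(|u_j(X)-t^*|<h).$$

The last sum has $O(1/d)$ nonzero terms. Each is $O(h)$, because $m(X)+\sigma(X)t^*$ has a bounded density. The divergence is thus $O(c_1^2h^{2\beta+3}/d^2)=O(c_1^2/n)$.

For small $c_1$, the laws of the two samples are within $1/2$ in total variation. Le Cam's two-point inequality gives the result. ∎

**Proof of Theorem 3.4.** We use a quantitative form of the periodic indeterminacy in Levine (1970). Put

$$\Phi(t)=t+c_1d^\gamma\sin\{2\pi\sigma(t-t^*)/d\},\qquad m_1=m+\sigma c_1d^\gamma\sin\{2\pi(m+\sigma t^*)/d\},$$

and $\theta_1=(F_e\circ\Phi^{-1},m_1,\sigma)$. Both perturbations have $\|\cdot\|_\gamma=O(c_1)$, so the assumptions hold for small $c_1$. Since $\Phi(u_j)=(y_j-m_1)/\sigma$ for every $j$, the law of the data is unchanged.

Under $\theta_1$, the distribution function and density at $(x^*,y^*)$ are $F_e(t_1)$ and $f_e(t_1)/\{\sigma\Phi'(t_1)\}$, where $t_1=t^*+O(c_1d^\gamma)$. Moreover $\Phi'(t_1)-1\asymp c_1d^\beta$. For small $d$ this change dominates, in the density as well as in the hazard. ∎

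## Appendix

For each $x$, the indices in $D$ or $D_\theta$ form a run of consecutive integers whose length is of order $1/d$. The Cauchy–Schwarz inequality therefore gives, in both spaces,

$$\int\max_jg_j(x)^2\,dx\lesssim\|g\|^2. \tag{A.1}$$

We also use standard interpolation inequalities. If $\|g\|_p\lesssim1$ and $\|g\|_{L^2}\lesssim\delta\le1$ on an interval of length of order one, where $p$ is the number of derivatives, then for $k<p$

$$\|g^{(k)}\|_{L^2}\lesssim\delta^{1-k/p},\qquad \sup|g^{(k)}|\lesssim\delta^{(p-k)/(p+1/2)}. \tag{A.2}$$

For an affine function $\ell$, put $w^\ell=(\varphi-\ell,\ A-\ell\circ a,\ B-\ell'b)$. This triple has the same $r$ in (2.1) as $w$. The first proposition says that this is the only ambiguity, and that the inversion is almost Lipschitz. Write $r_j=r(\cdot,y_j)$.

**Proposition A.1** *Let $0<s<1/2$. There is a $d_0>0$ such that the following holds for $d\le d_0$ and $\theta$ satisfying (A1)–(A3). Suppose that $\|w\|_\gamma\lesssim1$ and*

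$$\max_j\int_{\{x:(x,j)\in D_\theta\}}r_j^2\,dx\lesssim\delta^2,\qquad 0\le\delta\le1.$$

*After replacing $w$ by a suitable $w^\ell$, we have $\|w\|_\gamma\lesssim1$ and*

$$\|\varphi\|_{L^2(J)}\lesssim\delta^{1-s},\qquad \sup_J|\varphi|+\sup_{[0,1]}(|A|+|B|)\lesssim\delta^{(1-s)\gamma/(\gamma+1/2)}.$$

**Proof.** *Step 1: reduction.* For an interval $I$, put

$$[g]_I^2=\int_I\int_I\frac{(g(t)-g(t'))^2}{|t-t'|^{1+2s}}\,dt\,dt',\qquad \|g\|_{s,I}^2=\|g\|_{L^2(I)}^2+[g]_I^2.$$

Call the measure on $I\times I$ with this integrand as density the energy measure of $g$. Let $N(w)$ be the supremum of $\|r_j\|_{s,U}$ over all $j$ and all intervals $U\subset R$ with $u_j(U)\subset J$. The $r_j$ have bounded derivatives, so splitting the double integral at distance $\delta$ from the diagonal gives $N(w)\lesssim\delta^{1-s}$. We shall prove that, for all $w$ and all small $d$,

$$\min_\ell\|\varphi-\ell\|_{s,J}\lesssim N(w). \tag{A.3}$$

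The minimizing $\ell$ is then bounded, and the assertions on $\varphi$ follow from (A.2). By (A2)(i), every $x$ lies in an interval $U$ of fixed length for which there are $j,k$ with $|y_j-y_k|\gtrsim1$ and $u_j(U),u_k(U)\subset J_0$. Apply (A.2) to $r_j$ and $r_k$ on $U$, and solve the two equations (2.1) for $A$ and $B$. This gives the remaining assertion.

We prove (A.3) by contradiction, using defect measures in the spirit of Gérard (1991). If it fails, there are $d_\nu\to0$, $\theta_\nu$ and $w_\nu$ for which the left side exceeds $\nu N(w_\nu)$. We pass to subsequences freely, and constants may now depend on the sequence. Assume that $(m_\nu,\sigma_\nu)\to(m,\sigma)$ in $C^2$. Symbols without the index $\nu$ refer to this limit.

*Step 2: localization.* The limit satisfies (A3). Hence there are interior points $x_1,x_2$ of $R$ for which the affine functions $v_i=v(x_i,\cdot)$ are linearly independent. Choose nondegenerate intervals $J''\subset J'\subset J^+\subset J$, each with closure in the interior of the next, such that $J''$ and $J^+$ are compact, $J'$ is open, and $v_1v_2\ne0$ on $J^+$. Choose closed intervals $U_i\subset R$, centred at $x_i$, so small that:

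- $v\ne0$ on $U_i\times J^+$;
- $u(U_i,y)\subset\operatorname{int}J^+$ whenever $u(U_i,y)$ meets $J'$;
- $u(U_i,y)\subset\operatorname{int}J''$ for two distinct values of $y$.

After subtracting affine functions and rescaling, we may assume that $\varphi_\nu$ is orthogonal to the affine functions in $L^2(J'')$, that $\|\varphi_\nu\|_{s,J}=1$, and that $N(w_\nu)\to0$.

Every $y\in[0,\tau_1]$ is a limit of grid points $y^\nu$, and then $u_\nu(\cdot,y^\nu)\to u(\cdot,y)$ in $C^1$. A change of variable whose derivative is bounded above and away from zero alters the $L^2$ norm and the $s$-norm by bounded factors. Using grid points that tend to the two values of $y$ above, we get, in either norm,

$$\|A_\nu\|_{U_i}+\|B_\nu\|_{U_i}\lesssim\|\varphi_\nu\|_{J''}+o(1). \tag{A.4}$$

Given $t\in J$, choose $i$ with $v_i(t)\ne0$ and let $y=m(x_i)+\sigma(x_i)t$. Near $x_i$, the map $u_\nu(\cdot,y^\nu)$ is such a change of variable, and its image contains a fixed neighbourhood $V$ of $t$. So (2.1) bounds the norm of $\varphi_\nu$ on $V\cap J$ by a multiple of the left side of (A.4), plus $o(1)$. A finite cover of $J$ yields, again in either norm,

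$$\|\varphi_\nu\|_J\lesssim\|\varphi_\nu\|_{J''}+o(1). \tag{A.5}$$

*Step 3: the $L^2$ limit is zero.* Sets bounded in the $s$-norm are relatively compact in $L^2$. Thus $\varphi_\nu\to\varphi$ in $L^2(J)$ and $(A_\nu,B_\nu)\to(A,B)$ in $L^2(U_i)$. For each $y$ such that $u(U_1,y)$ meets $J'$, the limit of (2.1) along $y^\nu\to y$ reads

$$\varphi(u(x,y))=A(x)+yB(x)\quad\text{for almost all }x\in U_1.$$

By Fubini's theorem, for some $x$ this holds for almost all such $y$. Hence $\varphi$ is affine on $J'$, and it vanishes there by orthogonality. By (A.4) and (A.5), $\varphi_\nu$, $A_\nu$ and $B_\nu$ tend to zero in $L^2$.

*Step 4: no energy remains.* The energy measures of $\varphi_\nu$ converge weakly. By Step 3 the limit is carried by the diagonal, and we identify it with a measure $\mu$ on $J$.

Fix $U=U_i$. The energy measure of $A_\nu+yB_\nu$ on $U\times U$ is a quadratic polynomial in $y$. Its coefficients are signed measures of bounded total variation, by (A.4). They converge to measures on the diagonal, which we identify with measures $\pi_0,\pi_1,\pi_2$ on $U$.

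Suppose that $u(U,y)$ meets $J'$, and let $\xi_y$ be the inverse of $u(\cdot,y)$ on $U$. The energy measures of $\varphi_\nu(u_\nu(\cdot,y^\nu))$ and $A_\nu+y^\nu B_\nu$ differ by $o(1)$ in total variation, because $N(w_\nu)\to0$. Change both variables in the first of them. This produces a continuous factor that converges uniformly, with value $|\xi_y'|^{1-2s}$ on the diagonal. Hence, for continuous $\chi$ with compact support in $\operatorname{int}U$,

$$\sum_{k=0}^2y^k\int\chi\,d\pi_k=\int_{u(U,y)}\chi(\xi_y(t))\,|\xi_y'(t)|^{1-2s}\,\mu(dt). \tag{A.6}$$

Take $\chi(x)=\chi_1(x)\psi(u(x,y))$, where $\chi_1\in C_c(\operatorname{int}U)$, and $\psi\in C_c(J')$ is orthogonal to $1,t,t^2$. Integrate (A.6) over $y$. The left side gives zero, as $u$ is affine in $y$. On the right, substitute $y=m(x)+\sigma(x)t$ for fixed $t$. Since $dy=|v|\,dx$ and $|\xi_y'|=\sigma/|v|$,

$$\int\chi_1(x)\sigma(x)^{1-2s}\int\psi(t)|v(x,t)|^{2s}\,\mu(dt)\,dx=0.$$

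The inner integral is continuous in $x$, so it vanishes at $x_i$. As this holds for all such $\psi$, there are polynomials $P_1,P_2$ of degree at most two with

$$|v_i(t)|^{2s}\mu(dt)=P_i(t)\,dt\quad\text{on }J'.$$

If $\mu(J')>0$, neither polynomial is zero, and $P_1/P_2=|v_1/v_2|^{2s}$. Logarithmic differentiation gives an identity of rational functions,

$$\frac{P_1'}{P_1}-\frac{P_2'}{P_2}=2s\Big(\frac{v_1'}{v_1}-\frac{v_2'}{v_2}\Big).$$

All residues on the left are integers. One of $v_1,v_2$ has a zero that the other lacks, and there the right side has residue $\pm2s$. This is impossible, so $\mu(J')=0$.

It follows that $\|\varphi_\nu\|_{s,J''}\to0$. By (A.5), this contradicts $\|\varphi_\nu\|_{s,J}=1$. ∎

**Proposition A.2** *Let $s$ and $d_0$ be as above. Let $\bar\theta$ satisfy (A1)–(A3) and let $\theta$ satisfy (A1). Suppose that $\operatorname{dist}(\bar F,F)\le\delta$, with $\delta\ge0$ sufficiently small, and put $\delta_1=\delta^{1-s}$. Then $|\bar F-F|\lesssim\delta_1^{6/7}$ on $\Omega_{\bar\theta}$. Moreover, on this set $\bar F-F=L_{\bar\theta}w+Q$, where*

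$$\|w\|_\gamma\lesssim1,\qquad |Q|+|\partial_yQ|\lesssim\delta_1^{8/7},\qquad \|Q\|_{\mathcal H_{\bar\theta}}\lesssim\delta_1^{25/21}.$$

**Proof.** For $t\in J$ and $x\in R$, the time $\bar m(x)+\bar\sigma(x)t$ lies between two multiples of $d'$ in $[0,\tau_1]$. At these times $\bar F$ and $F$ are uniformly close, by (A.2). Hence $\bar F_e(J)\subset F_e([-T-1,T+1])$. The function $\Phi=F_e^{-1}\circ\bar F_e$ on $J$ therefore has $\|\Phi\|_\gamma\lesssim1$ and $\Phi'\asymp1$. When $\bar u\in J$ and $y\in[0,\tau_1]$, we have $|\Phi(\bar u)-a-yb|\le|\bar F-F|/\kappa$.

Apply Proposition A.1 at $\bar\theta$, with spacing $d'$, to $(\Phi,a,b)$. The resulting $\ell$ is uniformly close to $\Phi$, so $\ell'\asymp1$. Put $w=(\varphi,A,B)=(\Phi,a,b)^\ell/\ell'$ and $G=F_e\circ\ell$. Then $\bar F_e(t)=G(t+\varphi(t))$ on $J$. With $z=\bar u+\varphi(\bar u)$, it follows that

$$\bar F=G(z),\qquad F=G(z-r),\qquad \bar f_e(\bar u)=G'(z)\{1+\varphi'(\bar u)\}.$$

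Since $\gamma\ge3$, Proposition A.1 gives $|r|\lesssim\delta_1^{6/7}$ and $|\partial_yr|\lesssim|\varphi'(\bar u)|+\delta_1^{6/7}$. This proves the first assertion. Next,

$$Q=\{G(z)-G(z-r)-G'(z)r\}-G'(z)\varphi'(\bar u)r.$$

As $G$ has three bounded derivatives,

$$|Q|+|\partial_yQ|\lesssim\delta_1^{12/7}+\delta_1^{6/7}\{|\varphi'(\bar u)|+|\varphi''(\bar u)|\}+\varphi'(\bar u)^2.$$

Apply (A.2) with $p=3$. The supremum norms of $\varphi'$ and $\varphi''$ are $O(\delta_1^{4/7})$ and $O(\delta_1^{2/7})$. Their $L^2$ norms are $O(\delta_1^{2/3})$ and $O(\delta_1^{1/3})$. So the right side is $O(\delta_1^{8/7})$ uniformly, and $O(\delta_1^{25/21})$ in $L^2(dy)$ for each $x$. The latter bound controls the norm in $\mathcal H_{\bar\theta}$. ∎

The next proposition produces the dependence on $d$. Averaging the increments of $\varphi$ over cells of varying width $db(x)$ gives a convolution that can be inverted. Proposition A.1 controls the error caused by the fact that only finitely many widths occur at a given point.

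**Proposition A.3** *Let $s$ be as in the proof of Theorem 3.2. Let $d\le d_0$, $\theta\in\Theta$ and $n$ be large. If $\|w\|_\gamma\le1$ and $\|L_\theta w\|\le n^{-1/2}$, then $|\partial_y^kL_\theta w(x^*,y^*)|\lesssim\rho_n$ for $k=0,1$.*

**Proof.** Put $\delta=n^{-1/2}$ and $\delta_1=\delta^{1-s}$. The function $1/f_e(u)$ is bounded and Lipschitz in $y$, so $\|r\|\lesssim\delta$. By (A.1), Proposition A.1 and (4.2), we may assume that $\|w\|_\gamma\lesssim1$ and

$$\|\varphi\|_{L^2(J)}\lesssim\delta_1,\qquad \sup|\varphi|+\sup|A|+\sup|B|\lesssim h^\beta.$$

It remains to prove that $|\varphi'(t^*)|\lesssim\rho_n$. We use the identity

$$\varphi(u_{j+1})-\varphi(u_j)=r_{j+1}-r_j+dB. \tag{A.7}$$

Suppose first that $h\ge d$. Choose $x\in R$ with $d^{-1}\sum_j(r_{j+1}-r_j)^2\lesssim\delta^2$. Select $\gamma$ of the points $u_j(x)$ within $O(h)$ of $t^*$, with mutual distances of order $h$. By (A.7), the values of $\varphi$ at these points differ by $O(h^{1/2}\delta+h^{\beta+1})=O(h^{\beta+1})$. Lagrange interpolation gives $|\varphi'(t^*)|\lesssim h^\beta$. From now on, $h<d$.

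*Step 1: a local bound.* By (A3) and the bound on third derivatives, each of $g=\sigma'$ and $g=v(\cdot,t^*)$ satisfies $|g|+|g'|\gtrsim1$ on a common subinterval of $R$ of fixed length. Passing twice to a subinterval, we find $U\subset R$, and $V\subset J$ centred at $t^*$, both of length of order one, such that $|b'|\gtrsim1$ on $U$ and $|v|\gtrsim1$ on $U\times V$.

For $t\in V$, the equation $u_j(x)=t$ has at most one solution in $U$. The number of $j$ for which it has one is of order $1/d$. So, for $g\ge0$ vanishing outside $V$,

$$d\sum_j\int_Ug(u_j(x))\,dx\asymp\int g(t)\,dt. \tag{A.8}$$

For each $x\in U$ we have $A^2+B^2\lesssim d\sum_{j:u_j\in V}(A+y_jB)^2$. By (2.1) and (A.8), it follows that $\int_U(A^2+B^2)\lesssim\delta_1^2$.

If $W\subset V$ is an interval of length $O(d)$, then for each $x$ it contains $O(1)$ of the $u_j(x)$. By (A.8) and (A.1),

$$\int_W\varphi^2\lesssim d\int_U\big(A^2+B^2+\max_jr_j^2\big)\,dx\lesssim d\delta_1^2. \tag{A.9}$$

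*Step 2: averaged increments.* Rescale a fixed smooth, compactly supported density with finite Fisher information to obtain a density $k$ supported inside $b(U)$. Let $\zeta$ have density $k$. Its Fisher information is bounded. Put $p(x)=k(b(x))|b'(x)|$ on $U$ and

$$\mathcal Pg(t)=E\,g(t+d\zeta)=\int_Up(x)\,g(t+db(x))\,dx.$$

Let $\psi$ be a $C^1$ function with $\sup|\psi|+\int|\psi'|\lesssim1$, supported in an interval of length at most $2h$ in the middle half of $V$. We claim that

$$\Big|\int\psi\,(\mathcal P\varphi-\varphi)\Big|\lesssim d\,\Gamma,\qquad \Gamma=h^{1/2}\delta+\min(h^{1/2},d)\,\delta_1. \tag{A.10}$$

Consider the discrete counterpart

$$\Sigma=d\int_Up\,b\sum_j\psi(u_j)\{\varphi(u_{j+1})-\varphi(u_j)\}\,dx.$$

For each $x$ the sum has $O(1)$ nonzero terms. By (A.7), (A.8) and the Cauchy–Schwarz inequality,

$$|\Sigma|\lesssim h^{1/2}(d\delta+d^{3/2}\delta_1)\lesssim d\,\Gamma.$$

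Since $u_{j+1}=u_j+db$, summation by parts and the substitution $t=u_j(x)$ give

$$\Sigma=\int\varphi(t)\,d\sum_jH(t,y_j)\,dt,\qquad H(t,y)=\frac{p(x)\{\psi(t-db(x))-\psi(t)\}}{|v(x,t)|}.$$

Here $x\in U$ solves $m(x)+\sigma(x)t=y$, and $H=0$ if there is no solution. Replacing $d\sum_jH(t,y_j)$ by $\int H(t,y)\,dy$ turns $\Sigma$ into the integral in (A.10). Let $e(t)$ be the difference between this Riemann sum and its integral.

As $b$ is monotone on $U$, the total variation of $H(t,\cdot)$ is $O(1)$, and so $|e|\lesssim d$. The function $e$ vanishes outside an interval $W$ of length $O(d)$. Also $\int|e|\lesssim\int|\psi|\lesssim h$, as one sees by undoing the substitution and using (A.8). Hence

$$\int e^2\lesssim d\min(h,d^2).$$

By (A.9), $|\int e\varphi|\lesssim d\min(h^{1/2},d)\,\delta_1$. This proves (A.10).

Let $\chi$ be a smooth cutoff at the scale of $V$, supported in its middle third and equal to one near $t^*$. Put $\varphi_1=\chi\varphi$. Then (A.10) holds for $\varphi_1$, wherever the support of $\psi$ lies. Indeed, apply (A.10) to $\chi\psi$, and note that by (A.9)

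$$\Big|\int\psi(t)\,E\big[\{\chi(t+d\zeta)-\chi(t)\}\varphi(t+d\zeta)\big]dt\Big|\lesssim d\,(hd)^{1/2}\delta_1\lesssim d\,\Gamma.$$

*Step 3: inversion.* Let $K\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\beta-1$. With $K_h=h^{-1}K(\cdot/h)$, put

$$g=K_h*\varphi_1',\qquad G=d^{-1}K_h*(\mathcal P\varphi_1-\varphi_1).$$

By Step 2, $\sup|G|\lesssim\Gamma/h$ and $\sup|G'|\lesssim\Gamma/h^2$. Furthermore,

$$G(t)=d^{-1}E\int_0^{d\zeta}g(t+z)\,dz,\qquad d\,G'=\mathcal Pg-g. \tag{A.11}$$

Let $\zeta_1,\dots,\zeta_N$ be independent copies of $\zeta$. The derivative of the density of their sum has $L^1$ norm at most

$$E\Big|N^{-1}\sum_i(k'/k)(\zeta_i)\Big|\lesssim N^{-1/2}.$$

Thus $\sup|(\mathcal P^Ng)'|\lesssim d^{-1}N^{-1/2}\sup|g|$. The two identities in (A.11) now give

$$\sup|\mathcal P^NG-(E\zeta)\mathcal P^Ng|\lesssim N^{-1/2}\sup|g|,\qquad \sup|\mathcal P^Ng-g|\le Nd\sup|G'|.$$

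Since $E\zeta\ge1/M$, we obtain, with a constant independent of $N$,

$$\sup|g|\lesssim\sup|G|+Nd\sup|G'|+N^{-1/2}\sup|g|.$$

For a large fixed $N$ the last term is absorbed, and $\sup|g|\lesssim d\,\Gamma/h^2$. Finally, $|\varphi'(t^*)-g(t^*)|\lesssim h^\beta$ and $d\delta h^{-3/2}=h^\beta$. Therefore

$$|\varphi'(t^*)|\lesssim h^\beta\{1+n^{s/2}\min(1,dh^{-1/2})\}\le\rho_n.\qquad∎$$

**Proposition A.4** *Assume (A1) and (A5). Every nonrandom bounded linear functional $\Lambda$ on $\mathcal H$ satisfies $E\{\Lambda(\tilde F-F)\}^2\lesssim\|\Lambda\|^2/n$. The same holds on $\mathcal H_{\bar\theta}$ for any fixed $\bar\theta\in\Theta$.*

**Proof.** Restriction from $D$ to $D_{\bar\theta}$ has norm at most one, so it suffices to treat $\mathcal H$. Put $\omega_0=1$ and $\omega_j=d$ for $j\ge1$. By (A1) and (4.1), $S_j\ge\kappa$ and $|q_j|+|q_j'|\lesssim\omega_j$ on $D$. With $\tilde S_j=1-\tilde F(y_j|\cdot)$ and $\tilde S_{-1}=1$, telescoping $\tilde S_j/S_j$ gives

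$$\tilde F(y_j|\cdot)-F(y_j|\cdot)=S_j\sum_{i\le j}\frac{\tilde S_{i-1}}{S_i}(\tilde q_i-q_i).$$

The map $(e_j)\mapsto(S_j\sum_{i\le j}e_i/S_i)$ is bounded from the space with squared norm $\int\sum_je_j^2/\omega_j$ into $\mathcal H$. So there are nonrandom $g_j$ with $\int\sum_j\omega_jg_j^2\lesssim\|\Lambda\|^2$ and

$$\Lambda(\tilde F-F)=\int\sum_jg_j\,\tilde S_{j-1}(\tilde q_j-q_j)\,dx.$$

Let $\mathcal G_j$ be generated by all covariates, all censoring times and the failures at visits before $y_j$. In a given bin, let $N_j$ be the number at risk at $y_j$. It is binomial with mean $\gtrsim n^{1/2}$. Hence $E\{I(N_j>0)/N_j\}\lesssim n^{-1/2}$ and $P(N_j=0)\lesssim n^{-1}$.

Put $M_j=\tilde q_j-E(\tilde q_j|\mathcal G_j)$. Given $\mathcal G_j$, the subjects at risk fail independently, with probabilities $q_j(X_i)$. The variables $\tilde S_{j-1}M_j$ are therefore uncorrelated across bins and visits, with second moments $O(\omega_jn^{-1/2})$. Their contribution has second moment at most a constant times

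$$n^{-1/2}\sum_{\text{bins}}\sum_j\omega_j\Big(\int_{\text{bin}}g_j\Big)^2\lesssim\|\Lambda\|^2/n.$$

For $x$ in the bin,

$$|E(\tilde q_j|\mathcal G_j)-q_j(x)|\lesssim\omega_j\{n^{-1/2}+I(N_j=0)\}.$$

Since $\sum_j\omega_j\lesssim1$, the Cauchy–Schwarz inequality gives the same bound for the contribution of these terms. ∎
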